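\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Si}{Si}
\begin{document}

\title{\bfseries On the Second Term of Waterfilling in the Time-Frequency Plane, and the Capacity of the Heat Channel at All Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear time-varying (LTV) filter with Weyl symbol $p(t/\alpha,\omega/\beta)$ is followed by additive white Gaussian noise (AWGN). For Schwartz functions $p$ and input energy $O(\alpha\beta)$, waterfilling in the time-frequency plane is known to give the capacity up to an error $o(\alpha\beta)$. In the same energy range, the error is shown to be $\kappa/(\alpha\beta)+o(1/(\alpha\beta))$ with an explicit coefficient $\kappa$. The only regularity assumed is that $(1+|\zeta|)^2\hat p(\zeta)$ is integrable and square integrable. The water surface may meet critical points or plateaus of the symbol, and the exponent $2$ cannot be lowered. For the heat channel, a closed formula is given whose error is at most $\mathrm{arccoth}^2(\alpha\beta)/30$ nats at every input energy. The second term of the rate distortion function of the associated source is also found, for distortion proportional to $\alpha\beta$. The general results rest on a two-term Szeg\H{o} theorem for test functions whose second derivative may jump.
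\end{abstract}

\section{Introduction}
A time-invariant filter is diagonalized by the Fourier transform. For this reason the capacity of a time-invariant Gaussian channel is found by pouring the input power, like water, over the frequency axis \cite{Shannon}, \cite{Gallager}. If the filter varies in time, one would like to pour over the time-frequency plane instead. The uncertainty principle prevents the points of that plane from being independent subchannels, so the recipe is only an approximation. The subject of this paper is its error.

The model case is the heat channel of Hammerich \cite{Ham2011}, in essence a Gaussian filter of bandwidth $\beta$ followed by a Gaussian time window of duration $\alpha$ and AWGN of two-sided power spectral density (PSD) $\theta^2$. For average input energy $S=O(\alpha\beta)$, its capacity in nats is \cite[Th.~1]{Ham2011}
\begin{equation}
 C(S)=\frac{\alpha\beta}{2}\left[w_0\left(\frac{2S}{\alpha\beta\theta^2}\right)\right]^2+o(\alpha\beta),\qquad\alpha\beta\to\infty,\label{old}
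\end{equation}
where $w_0$ is the inverse of $w\mapsto(2w-1)e^{2w}+1$, $w\ge0$. With the same accuracy, the capacity is given by waterfilling in the time-frequency plane \cite[Th.~2]{Ham2011}. The latter theorem was extended in \cite[Th.~2]{Ham2016} to the filters
\begin{equation}
 (\boldsymbol Pf)(t)=\frac1{2\pi}\iint p\left(\frac{t+t'}{2\alpha},\frac\omega\beta\right)e^{i(t-t')\omega}f(t')\dd t'\dd\omega\label{filter}
\end{equation}
with $p$ a Schwartz function, again with error $o(\alpha\beta)$. To our knowledge, this is the best published result for this model. In related models, Farrell and Strohmer \cite{FS} estimate eigenvalues and mutual information for a prescribed signal set, and Jung \cite{Jung} obtains the leading term for symbols periodic in time.

An error $o(\alpha\beta)$ may well be unbounded. Yet the numerical examples of \cite{Ham2016} show good agreement even for $\alpha\beta$ near one. Our main result, Th.~\ref{main}, states that for $S=O(\alpha\beta)$ the error tends to zero like $1/(\alpha\beta)$, and it identifies the coefficient. The Schwartz condition is replaced by a second-moment condition on the Fourier transform of $p$, and no lower moment suffices (Th.~\ref{sharp}). For the heat channel, Th.~\ref{heat} also removes the restriction on $S$. Information is measured in nats unless stated otherwise.

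\section{The Channel}
\begin{definition}
Let $0\ne p\in L^2(\R^2)$ satisfy $p(x,-\xi)=\overline{p(x,\xi)}$, and let $\alpha,\beta>0$, $\alpha\beta>1$. The \emph{LTV channel with symbol $p$} maps a real finite-energy signal $f$ to $\boldsymbol Pf+n$, where $\boldsymbol P$ is the filter \eqref{filter} and $n$ is white Gaussian noise of two-sided PSD $\theta^2$.
\end{definition}

The symmetry of $p$ serves only to make $\boldsymbol Pf$ real. We put $z=(x,\xi)$ and
\[
 a=|p|^2,\qquad h=\frac1{\alpha\beta}.
\]
Integrals of functions of $z$ extend over $\R^2$ unless a domain is indicated.

\subsection{Waterfilling as a Minimum}
Let $\lambda_0\ge\lambda_1\ge\ldots$ be the eigenvalues of $\boldsymbol P^*\boldsymbol P$. The singular value decomposition splits the channel into parallel Gaussian channels with noise variances $\theta^2/\lambda_k$ \cite[Sec.~III]{Ham2016}. Its capacity at average energy $S>0$ is therefore given by
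\begin{equation}
 C(S)=\sum_k\frac12\ln_+\frac{\lambda_k}{\hat E},\qquad \frac S{\theta^2}=\sum_k\left(\frac1{\hat E}-\frac1{\lambda_k}\right)^+,\label{exact}
\end{equation}
where $y^+=\max\{0,y\}$ and $\ln_+=(\ln)^+$. Waterfilling in the time-frequency plane gives instead
\begin{equation}
 C_0(S)=\frac{\alpha\beta}{2\pi}\int\frac12\ln_+\frac a{E_0}\dd z,\qquad \frac S{\theta^2}=\frac{\alpha\beta}{2\pi}\int\left(\frac1{E_0}-\frac1a\right)^+\dd z.\label{wf}
\end{equation}
In both cases the second equation determines the \emph{cut-off gain}, $\hat E$ or $E_0$, uniquely. The water level of \cite{Ham2016} is $\nu=\theta^2/(2\pi E_0)$.

Let $\varphi(y)=\frac12(\ln y-1+1/y)$ for $y\ge1$ and $\varphi(y)=0$ for $y\le1$. For $E>0$ define
\[
 G(E)=\frac{ES}{2\theta^2}+\sum_k\varphi\left(\frac{\lambda_k}E\right),\qquad
 G_0(E)=\frac{ES}{2\theta^2}+\frac{\alpha\beta}{2\pi}\int\varphi\left(\frac aE\right)\dd z.
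\]
The following is standard Lagrange duality.
\begin{proposition}\label{dual}
The functions $G,G_0$ are convex, and
\[
 C(S)=\min G=G(\hat E),\qquad C_0(S)=\min G_0=G_0(E_0).
\]
\end{proposition}
\begin{proof}
We have $\varphi(\lambda/E)=\max_{y\ge0}\{\frac12\ln(1+\lambda y)-\frac12Ey\}$, with the maximum at $y=(1/E-1/\lambda)^+$. This shows convexity. Inserting $y_k=(1/\hat E-1/\lambda_k)^+$ and summing gives $G(E)\ge C(S)$, with equality at $\hat E$. The same argument applies to $G_0$.
\end{proof}

Unlike the summands in \eqref{exact}, $\varphi$ has a Lipschitz derivative. Our error estimates depend on this extra derivative.

\subsection{Moments of the Spreading Function}
We normalize the Fourier transform by $b(z)=\int\hat b(\zeta)e^{i\zeta\cdot z}\dd\zeta$. Up to scaling and a rotation of coordinates, $\hat p$ is the delay-Doppler spreading function of the filter.
\begin{definition}
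For $s\ge0$, $\M_s$ is the Banach space of all $b$ with $(1+|\zeta|)^s\hat b\in L^1\cap L^2$, normed by the sum of the two norms.
\end{definition}

The space $\M_2$ contains every Sobolev space $W^{s,2}(\R^2)$ with $s>3$, and hence all Schwartz functions. Its members are $C^2$ and vanish at infinity.

\section{Channel Capacity to Second Order}
\subsection{The Heat Channel in Closed Form}
Put $\delta=\mathrm{arccoth}(\alpha\beta)$. The capacity of the heat channel is given by \eqref{exact} with $\lambda_k=e^{-(2k+1)\delta}$ \cite{Ham2011}, so it can be treated directly.
\begin{theorem}\label{heat}
For all $\alpha\beta>1$ and all $S>0$, the capacity of the heat channel satisfies
\begin{equation}
 \left|C(S)-\frac1{2\delta}\left[w_0\left(\frac{2\delta S}{\theta^2}+\frac{\delta^2}6\right)\right]^2+\frac\delta{24}\right|\le\frac{\delta^2}{30}.\label{heatnew}
\end{equation}
\end{theorem}
\begin{proof}
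Since $\hat E<1$, it suffices to minimize $G(E)$ over $E=e^{-2w}$, $w>0$. Put $\Psi(y)=\varphi(e^{2(w-y)})$. Then
\[
 I(w)\triangleq\int_0^\infty\Psi\dd y=\frac{w^2-w}2+\frac{1-E}4,\qquad\Psi'(0)=E-1.
\]
Moreover, $\Psi''(y)=2e^{2(y-w)}$ for $y<w$ and $\Psi''(y)=0$ for $y>w$, so $\Psi''$ has total variation at most $4$. Let $\tilde B_n(y)$ be the $n$th Bernoulli polynomial evaluated at the fractional part of $y/\delta+1/2$. Three integrations by parts give the Euler--Maclaurin formula
\[
 \sum_{k\ge0}\Psi\big((k+\tfrac12)\delta\big)-\frac{I(w)}\delta=-\int_0^\infty\Psi\dd\tilde B_1=\frac\delta{24}\Psi'(0)+\frac{\delta^2}6\int_0^\infty\tilde B_3\dd\Psi''.
\]
As $|\tilde B_3|\le\sqrt3/36$, the last term has modulus at most $\sqrt3\,\delta^2/54<\delta^2/30$. Up to this error, uniformly in $w$, $G(e^{-2w})$ equals
\[
 \frac1\delta\left(\frac q4e^{-2w}+I(w)\right)-\frac\delta{24},\qquad q=\frac{2\delta S}{\theta^2}+\frac{\delta^2}6.
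\]
The expression in parentheses has derivative $\frac12e^{-2w}[(2w-1)e^{2w}+1-q]$. It is thus minimal at $w=w_0(q)$, where its value is $w^2/2$.
\end{proof}

For $\alpha\beta=10$ and $S=10^4\theta^2$, the fiber-optic example of \cite{Ham2011}, the main term of Eq.~\eqref{old} is about $0.16$ bits too large. Formula \eqref{heatnew} gives $64.5961$ bits with a guaranteed error below $0.0005$ bits.

If $S/(\alpha\beta)$ is held constant and $w=w_0(2S/(\alpha\beta\theta^2))$, then $\delta=h+h^3/3+O(h^5)$ and $(w_0^2)'=\frac12e^{-2w_0}$ turn \eqref{heatnew} into
\[
 C(S)=\frac{\alpha\beta}2w^2-\frac{4w^2-4w+3(1-e^{-2w})}{24\,\alpha\beta}+O\big((\alpha\beta)^{-2}\big).
\]
The numerator vanishes at $w=0$ and is strictly increasing. So the error in Eq.~\eqref{old} has exact order $1/(\alpha\beta)$ in this regime.

\subsection{Two-Term Waterfilling Theorem}
For a general symbol the eigenvalues are unknown. Write $p=u+iv$ with $u,v$ real, denote Hessian matrices by double primes, and put
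\[
 J=u_xv_\xi-u_\xi v_x,\qquad H=\det u''+\det v''.
\]
\begin{theorem}\label{main}
Let $p\in\M_2$ and $0<S_1<\infty$. As $\alpha\beta\to\infty$, the capacity of the LTV channel with symbol $p$ satisfies
\begin{equation}
 C(S)=C_0(S)+\frac{\kappa(E_0)}{\alpha\beta}+o\left(\frac1{\alpha\beta}\right)\label{twoterm}
\end{equation}
uniformly for $0<S\le S_1\alpha\beta$. Here $C_0(S)$ and $E_0$ are given by \eqref{wf}, and $\kappa$ is the continuous function
\[
 \kappa(E)=\frac1{96\pi}\int_{a>E}\frac{(2E-a)(12J^2-\det a'')-6a(a-E)H}{a^3}\dd z,\qquad E>0.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{AppB}.
\end{proof}

For example, $p=e^{-(x^2+\xi^2)/2}$ has $J=0$, $H=a(1+\ln a)$ and $\det a''=4a^2(1+2\ln a)$. Integration gives
\[
 \kappa(e^{-2w})=\frac{4w-w^2-3(1-e^{-2w})}{24},
\]
so the second term is really present.

Nothing is assumed about the shoreline $\{a=E_0\}$. It may contain degenerate critical points, have infinitely many components, or have positive area. This should be compared with semiclassical spectral theory. For smooth symbols and smooth test functions, traces have complete expansions in $h$ \cite{HR83}, and the Hessian determinant is familiar from the $h^2$ correction to the Bohr--Sommerfeld rule \cite{Cargo}. But $\varphi''$ jumps, so the sum in $G$ behaves like a Riesz mean of order two. The expansions of Riesz means in \cite{HR90} concern smooth symbols at noncritical levels. The remainder estimates known to us for critical levels or rough coefficients \cite{Ivrii}, \cite{Zielinski}, \cite{Mikkelsen} use further hypotheses on the operator and do not yield \eqref{twoterm}.

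\subsection{Symbols of Lower Regularity}
Th.~\ref{main} is optimal in the scale $\M_s$. Below $s=2$, even the order of its error fails.
\begin{theorem}\label{sharp}
There are an LTV channel with a compactly supported symbol $p\in\bigcap_{0\le s<2}\M_s$ and a number $S_1>0$ such that, for $S=S_1\alpha\beta$,
\[
 \liminf_{\alpha\beta\to\infty}\,\alpha\beta\,[C(S)-C_0(S)]=-\infty.
\]
\end{theorem}

One derivative still keeps the error bounded at a given water level, and no limit is needed for this.
\begin{theorem}\label{rough}
If $p,p_x,p_\xi\in L^2(\R^2)$, then for all $\alpha\beta>1$ and $S>0$,
\[
 -\frac{5\|p_x\|_2\|p_\xi\|_2}{24E_0}\le C(S)-C_0(S)\le\frac{\|p_x\|_2\|p_\xi\|_2}{24E_0}.
\]
\end{theorem}
Both theorems are proved in Appendix~\ref{AppB}.

\section{Rate Distortion Function to Second Order}
Feed the filter \eqref{filter} with white Gaussian noise of PSD $\sigma^2$. The output is a Gaussian source with independent Karhunen--Lo\`eve coefficients of variances $\sigma^2\lambda_k$. Its average energy is $\alpha\beta\sigma^2\|p\|_2^2/(2\pi)$. Let $R(D)$ be its rate distortion function for squared error. For Schwartz symbols, the first term below was obtained in \cite{Ham2016} with error $o(\alpha\beta)$, following the Gaussian case in \cite{Ham2011}.
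\begin{theorem}\label{RD}
Let $p\in\M_2$ and $D=\alpha\beta\sigma^2d$ with fixed $0<d<\|p\|_2^2/(2\pi)$. Define $E_1$ by $2\pi d=\int\min\{E_1,a\}\dd z$. Then, as $\alpha\beta\to\infty$,
\begin{align*}
 R(D)={}&\frac{\alpha\beta}{2\pi}\int\frac12\ln_+\frac a{E_1}\dd z\\
 &+\frac1{96\pi\alpha\beta}\int_{a>E_1}\left(\frac{\det a''-12J^2}{a^2}+\frac{6(a-E_1)H}{aE_1}\right)\dd z+o\left(\frac1{\alpha\beta}\right).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppB}.
\end{proof}

\section*{Appendix}
\appendix
\section{A Two-Term Szeg\H{o} Theorem}
The Szeg\H{o} theorems of \cite{Ham2011}, \cite{Ham2016} follow \cite{JZ}: they pass from polynomials to general test functions in an asymptotic relation, which loses the rate. We make that passage in an exact identity instead.

\subsection{Weyl Calculus}
We use the following standard facts \cite{Folland}. For $h>0$ let
\[
 B=\Op_h(b)=\int\hat b(\zeta)\,e^{i(\zeta_1\mathbf x+\zeta_2\mathbf p)}\dd\zeta,\qquad\tau=\tau_h=2\pi h\tr,
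\]
where $\mathbf x$ is multiplication by the variable and $\mathbf p$ is $-ih$ times differentiation. A dilation shows that $\boldsymbol P$ is unitarily equivalent to $\Op_h(p)$. We have $B^*=\Op_h(\bar b)$, $\|B\|\le\|\hat b\|_1$, and
\[
 \|B\|_2^2\triangleq\tau(B^*B)=\|b\|_2^2,
\]
which extends $\Op_h$ to $L^2$. With $\zeta\wedge\eta=\zeta_1\eta_2-\zeta_2\eta_1$, the symbol $b\#c$ of $\Op_h(b)\Op_h(c)$ is given by
\begin{equation}
 \widehat{b\#c}(\zeta)=\int\hat b(\zeta-\eta)\hat c(\eta)\,e^{-\frac{ih}2(\zeta-\eta)\wedge\eta}\dd\eta.\label{twist}
\end{equation}
Put $\partial_xB=\Op_h(b_x)$, $\partial_\xi B=\Op_h(b_\xi)$ and $\nabla=(\partial_x,\partial_\xi)$. These derivatives obey the Leibniz rule. Suppose that $A=\Op_h(b)$ with $\int(1+|\zeta|)^2|\hat b|\dd\zeta\le L$. Then \eqref{twist}, $|\sin y|\le|y|$ and Young's inequality give, for any $B$ with symbol in $W^{1,2}$,
\begin{equation}
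 \|[A,B]\|_2\le hL\|\nabla B\|_2,\qquad\|[\nabla A,B]\|_2\le hL\|\nabla B\|_2.\label{comm}
\end{equation}

For self-adjoint $A=\Op_h(b)$ we write $X=\partial_xA$ and $Y=\partial_\xi A$. In this appendix, $\lambda_j$ are the eigenvalues of $A$, and $X_{jk},Y_{jk}$ are matrix entries in an orthonormal eigenbasis.

\subsection{Differentiation With Respect to $h$}
The first lemma is a phase-space version of differentiation with respect to a magnetic field, as used in the algebraic theory of Bloch electrons \cite{RB}.
\begin{lemma}\label{deriv}
Let $b$ be real, or a Hermitian matrix, with entries in $\M_2$. Let $f\in C^2(\R)$ with $f(0)=f'(0)=0$, and put
\[
 K_f(\lambda,\mu)=\int_0^1(2t-1)f''(\mu+t(\lambda-\mu))\dd t.
\]
Then
\begin{equation}
 \tau_hf(\Op_h(b))-\int\tr f(b)\dd z=\int_0^hi\pi\hbar\sum_{j,k}K_f(\lambda_j,\lambda_k)X_{jk}Y_{kj}\dd\hbar,\label{identity}
\end{equation}
where $\lambda_j,X,Y$ belong to $A=\Op_\hbar(b)$. The integrand on the right has modulus at most $\frac12\sup|K_f|\,\|b_x\|_2\|b_\xi\|_2$, the supremum taken over $|\lambda|,|\mu|\le\|\hat b\|_1$.
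\end{lemma}
\begin{proof}
The bound is the Cauchy--Schwarz inequality. For $f(\lambda)=\lambda^n$, $n\ge2$, Eq.~\eqref{twist} gives
\[
 \tau_\hbar(A^n)=(2\pi)^2\int\tr\big(\hat b(\zeta^1)\cdots\hat b(\zeta^n)\big)\exp\Big(-\frac{i\hbar}2\sum_{j<k}\zeta^j\wedge\zeta^k\Big)\dd\zeta^1\cdots\dd\zeta^{n-1},
\]
where $\zeta^1+\dots+\zeta^n=0$. The integral converges absolutely, also with an extra factor $|\zeta^j||\zeta^k|$: estimate two factors in $L^2$ and the others in $L^1$. It is therefore $C^1$ in $\hbar\ge0$, and its value at $0$ is $\int\tr b^n\dd z$. There are $m+1$ pairs $j<k$ with $k-j-1=l$, where $l+m=n-2$. Cyclicity of the trace yields
\begin{align*}
 \frac{\mathrm d}{\mathrm d\hbar}\tau_\hbar(A^n)&=\frac i2\sum_{l+m=n-2}(m+1)\,\tau_\hbar(A^mXA^lY-A^mYA^lX)\\
 &=\frac i2\sum_{l+m=n-2}(m-l)\,\tau_\hbar(A^mXA^lY).
\end{align*}
Since
\[
 \sum_{l+m=n-2}(m-l)\lambda^m\mu^l=(\partial_\lambda-\partial_\mu)\frac{f(\lambda)-f(\mu)}{\lambda-\mu}=K_f(\lambda,\mu),
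\]
Eq.~\eqref{identity} holds for polynomials. Both sides are continuous with respect to $\max|f''|$ on $[-\|\hat b\|_1,\|\hat b\|_1]$; for the left side use $|f(\lambda)|\le\frac12\lambda^2\max|f''|$. Approximating $f''$ by polynomials finishes the proof.
\end{proof}

\subsection{Matrix Entries Across a Level}
Put $\omega_{jk}=(\lambda_j-\lambda_k)/h$. For $E>0$ define a measure on $(0,\infty)$ by
\[
 m_E(I)=2\pi\sum_{\lambda_j>E\ge\lambda_k,\ \omega_{jk}\in I}\big(|X_{jk}|^2+|Y_{jk}|^2\big).
\]
The obvious bound for its mass is $\|\nabla b\|_2^2/h$. The next lemma gains a factor $h$ at every positive level. Related commutator estimates for spectral projections of Schr\"odinger operators are proved by other methods in \cite{FM}, \cite{CL}. The first step of our proof is the Thomas--Reiche--Kuhn sum rule. Sum rules were combined with differentiation in the Planck constant by Stubbe \cite{Stubbe}, also for Schr\"odinger operators.
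\begin{lemma}\label{cross}
Let $\mathcal K\subset\M_2$ be a compact set of real symbols and let $E_*>0$. Uniformly in $b\in\mathcal K$, $h>0$ and $E\ge E_*$, the mass of $m_E$ is bounded and $m_E([\Omega,\infty))\to0$ as $\Omega\to\infty$.
\end{lemma}
\begin{proof}
We treat the part $m$ of $m_E$ that comes from $X$; the proof for $Y$ is the same. Fix one $L$ in \eqref{comm} for all of $\mathcal K$. The spectral projection $\Pi$ of $A$ for $(E,\infty)$ has finite rank, and $\|\Pi\|_2\le\|b\|_2/E_*$.

\emph{Small $\omega$.} The operators $A(t)=\Op_h(b(x+t,\xi))$ are unitarily equivalent to $A$ and are $C^2$ in $t$ in norm. The eigenvalues above $E$ are separated from the remaining spectrum, so the corresponding projections $\Pi(t)$ are $C^2$ as well. The derivative $\Pi'$ is off-diagonal with respect to $\Pi$. Differentiating $[A(t),\Pi(t)]=0$ at $t=0$ gives $\Pi'_{jk}=X_{jk}/(\lambda_j-\lambda_k)$ for $\lambda_j>E\ge\lambda_k$. The constant function $\tr(\Pi(t)A(t))$ has derivative $\tr(\Pi(t)A'(t))$. One more differentiation gives $\tr(\Pi'X)+\tr(\Pi\,\partial_xX)=0$, that is,
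\begin{equation}
 \int\frac{\mathrm dm(\omega)}\omega=-\frac12\tau(\Pi\,\partial_xX)\le\frac12\|\Pi\|_2\|\nabla X\|_2.\label{sumrule}
\end{equation}
Hence $m((0,1])$ is uniformly bounded.

\emph{Large $\omega$.} The map $\mathcal LB=\frac ih[A,B]$ generates a unitary group on the Hilbert--Schmidt operators. For fixed $h$ it is also bounded on the operators with symbol in $W^{1,2}$, and $\nabla\mathcal LB-\mathcal L\nabla B=\frac ih[\nabla A,B]$. By \eqref{comm}, Duhamel's formula and Gronwall's inequality,
\begin{equation}
 \|\nabla e^{t\mathcal L}X-e^{t\mathcal L}\nabla X\|_2\le(e^{L|t|}-1)\|\nabla X\|_2.\label{gronwall}
\end{equation}
For $0<T\le1$ put
\[
 \mathcal S_T=\int_0^T\frac{e^{t\mathcal L}-e^{-t\mathcal L}}{2t}\dd t.
\]
This map multiplies the $(j,k)$ entry by $i\Si(T\omega_{jk})$, where $\Si(y)=\int_0^yt^{-1}\sin t\dd t$. Recall that $\Si$ is odd, that $0\le\Si(y)\le\min\{2,y\}$ for $y\ge0$, and that $\Si(y)\ge\frac12$ for $y\ge1$. We find
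\[
 \tr(\Pi[X,\mathcal S_TX])=-2i\sum_{\lambda_j>E}\sum_k\Si(T\omega_{jk})|X_{jk}|^2.
\]
The terms with $\lambda_k>E$ cancel by antisymmetry. Using \eqref{comm} and then \eqref{gronwall}, we obtain
\begin{align}
 m([1/T,\infty))&\le2\int\Si(T\omega)\dd m(\omega)=\frac1h\big|\tau(\Pi[X,\mathcal S_TX])\big|\le L\|\Pi\|_2\|\nabla\mathcal S_TX\|_2\nonumber\\
 &\le L\|\Pi\|_2\big(\|\mathcal S_T\nabla X\|_2+(e^{LT}-1)\|\nabla X\|_2\big).\label{tail}
\end{align}
With $T=1$, this and \eqref{sumrule} bound the mass of $m$.

Finally, split $\nabla X=B_1+B_2$, where $B_1$ contains the Fourier modes with $|\zeta|\le T^{-1/2}$. Then
\[
 \|\mathcal S_T\nabla X\|_2\le T\|\mathcal LB_1\|_2+2\|B_2\|_2\le LT^{1/2}\|\nabla X\|_2+2\|B_2\|_2.
\]
By compactness, this tends to zero uniformly on $\mathcal K$ as $T\to0$. So does the bound \eqref{tail}.
\end{proof}

\subsection{Coherent States}
Let $\psi_z(y)=(\pi h)^{-1/4}e^{i\xi y/h-(y-x)^2/(2h)}$. For trace class $B$ we have $\tau B=\int\langle B\psi_z,\psi_z\rangle\dd z$ \cite{Folland}.
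\begin{lemma}\label{coh}
Let $h\to0$ along a sequence, and let $b_h\to b$ in $\M_0$.
\begin{enumerate}
\item[(i)] For every $z$, $\|(\Op_h(b_h)-b(z))\psi_z\|\to0$.
\item[(ii)] The functions $z\mapsto\|\Op_h(b_h)\psi_z\|^2$ converge to $|b|^2$ in $L^1$.
\item[(iii)] If $b\in\M_2$, $\nabla b(z)=0$ and $b''(z)=0$, then $\|(\Op_h(b)-b(z))\psi_z\|=o(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Op_h(b)=\int\hat b(\zeta)e^{i\zeta\cdot z}e^{i\Lambda}\dd\zeta$ with $\Lambda=\zeta_1(\mathbf x-x)+\zeta_2(\mathbf p-\xi)$. The spectral measure of $\Lambda$ in the state $\psi_z$ is centered Gaussian with variance $h|\zeta|^2/2$. The norm in (i) is therefore at most
\[
 \|\hat b_h-\hat b\|_1+\int|\hat b|\min\{2,\sqrt h|\zeta|\}\dd\zeta\to0.
\]
The functions in (ii) thus converge pointwise. Their integrals $\|b_h\|_2^2$ tend to $\|b\|_2^2$, so Scheff\'e's lemma applies.

In (iii), the terms of degree one and two in the Taylor expansion of $e^{i\Lambda}\psi_z$ integrate to zero. Since $|e^{iy}-1-iy+y^2/2|\le\min\{y^2,|y|^3\}$, the norm is at most a constant times $h\int|\hat b||\zeta|^2\min\{1,\sqrt h|\zeta|\}\dd\zeta=o(h)$.
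\end{proof}

We shall use (ii) in the dominated convergence theorem, which remains true for majorants that converge in $L^1$.

\subsection{The Trace Formula}
\begin{theorem}[Szeg\H{o} Theorem]\label{szego}
Let $p\in\M_2$ and $E_*>0$. There is a function $\epsilon(h)\to0$, $h\to0$, with the following property. Let $f\in C^1(\R)$ vanish on $(-\infty,E_*]$, let $f'$ be locally absolutely continuous, and let $f''$, taken left continuous, have finite total variation $V$. Then
\[
 \left|\tau f\big(\Op_h(p)^*\Op_h(p)\big)-\int f(a)\dd z-h^2\Gamma(f)\right|\le Vh^2\epsilon(h),
\]
where
\[
 \Gamma(f)=\int\left[f''(a)\left(\frac{J^2}2-\frac{\det a''}{24}\right)-f'(a)\frac H4\right]\dd z.
\]
\end{theorem}
\begin{proof}
The gradient of a $C^1$ function vanishes almost everywhere (a.e.) on each of its level sets. Apply this to $a$, and then to $a_x$ and $a_\xi$. Where $a>0$ and $\nabla a=2(u\nabla u+v\nabla v)=0$, the vectors $\nabla u,\nabla v$ are linearly dependent. Thus, for every $E>0$,
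\begin{equation}
 \nabla a=0,\quad a''=0,\quad J=0\qquad\text{a.e. on }\{a=E\}.\label{flat}
\end{equation}

Put $f_E(\lambda)=\frac12[(\lambda-E)^+]^2$. By \eqref{flat} and dominated convergence, $\Gamma(f_E)$ is continuous in $E>0$. Since $f=\int_{[E_*,\infty)}f_E\dd f''(E)$, it suffices to prove the theorem for the functions $f_E$, uniformly in $E\ge E_*$. For $E>\|\hat p\|_1^2$ all terms vanish. By compactness, we may therefore let $h\to0$ along a sequence, take $f=f_{E_h}$ with $E_*\le E_h\to E$, and show that
\begin{equation}
 h^{-2}\Big(\tau f(\Op_h(a_h))-\int f(a)\dd z\Big)\to\Gamma(f_E),\qquad a_h=\bar p\#p.\label{goal}
\end{equation}

The symbol $a_h$ is real. By \eqref{twist}, Young's inequality and dominated convergence, $h\mapsto a_h$ is continuous from $[0,1]$ to $\M_2$, with $a_0=a$. Lem.~\ref{cross} thus applies to $\mathcal K=\{a_h:0\le h\le1\}$. Expanding the exponential in \eqref{twist} to second order gives in the same way
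\begin{equation}
 a_h=a-hJ+h^2c_h,\qquad c_h\to-H/4\ \text{ in }\M_0.\label{ah}
\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For fixed $r\ge1$ define the smooth function
\[
 g(\lambda)=f(\lambda)\,\chi\left(\frac{\lambda-E_h}{rh}\right).
\]

\emph{Step 1: the difference $f-g$.} We claim that $\rho=(f-g)/h^2$ satisfies
\begin{equation}
 \tau\rho(A)-\int\rho(a_h)\dd z=\int\big[\langle\rho(A)\psi_z,\psi_z\rangle-\rho(a_h(z))\big]\dd z\to0,\label{step1}
\end{equation}
where $A=\Op_h(a_h)$. The function $\rho$ is supported in $[E_h,E_h+rh]$, takes values in $[0,r^2]$, and has Lipschitz constant $O(r/h)$.

If $a(z)\ne E$, both terms in the bracket tend to zero. Indeed, $a_h(z)\to a(z)$, and the spectral measure of $A$ in the state $\psi_z$ concentrates at $a(z)$ by Lem.~\ref{coh}(i). For a.e.\ $z$ with $a(z)=E$, Eqs.~\eqref{flat}, \eqref{ah} and Lem.~\ref{coh}(i),(iii) give
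\[
 \|(A-a_h(z))\psi_z\|\le\|(\Op_h(a)-a(z))\psi_z\|+h\|(\Op_h(J)-J(z))\psi_z\|+O(h^2)=o(h).
\]
By the Lipschitz bound, the bracket again tends to zero. It is dominated by $r^2E_*^{-2}(\|A\psi_z\|^2+a_h(z)^2)$, so \eqref{step1} follows from Lem.~\ref{coh}(ii).

\emph{Step 2: the function $g$.} Apply Lem.~\ref{deriv} to $g$ and $b=a_h$. Now $A=\Op_\hbar(a_h)$ with $0<\hbar\le h$. For $\lambda>\mu$, integration by parts gives
\[
 K_g(\lambda,\mu)=\frac{g''(\lambda)-g''(\mu)}6+\tilde K(\lambda,\mu),\qquad
 \tilde K(\lambda,\mu)=\int_\mu^\lambda\Big(t(1-t)-\frac16\Big)g'''(y)\dd y,
\]
where $t=(y-\mu)/(\lambda-\mu)$. We extend $\tilde K$ antisymmetrically. The polynomial $t(1-t)-\frac16$ has mean zero on $[0,1]$, so a second integration by parts produces no boundary terms. Hence
\[
 |\tilde K(\lambda,\mu)|\le\min\left\{\int_\mu^\lambda|g'''|\dd y,\ (\lambda-\mu)\int_\mu^\lambda|g''''|\dd y\right\}.
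\]
Use the first bound if $\lambda_j-\lambda_k\ge\hbar\sqrt r$, and the second otherwise. This gives
\[
 \Big|\pi\hbar\sum_{j,k}\tilde K(\lambda_j,\lambda_k)X_{jk}Y_{kj}\Big|
 \le\frac\hbar2\int_\R\Big[|g'''(y)|\,m_y([\sqrt r,\infty))+\hbar\sqrt r\,|g''''(y)|\,m_y((0,\infty))\Big]\dd y.
\]
Here $g'''$ is supported in $[E_*,\infty)$, and $\|g'''\|_1$ and $rh\|g''''\|_1$ depend only on $\chi$. By Lem.~\ref{cross} and $\hbar\le h$, the right side is at most $\hbar\,\eta(r)$, where $\eta(r)$ is independent of $h,\hbar$ and tends to zero as $r\to\infty$.

The other part of $K_g$ contributes to the integrand of \eqref{identity} the amount
\[
 \frac i{12}\tau_\hbar\big(g''(A)[X,Y]\big)=-\frac\hbar{12}\tau_\hbar\big(g''(A)Q\big),\qquad Q=\frac{[X,Y]}{i\hbar}.
\]
Let $\hbar=th$ with fixed $t\in(0,1]$. By \eqref{twist} and dominated convergence, the symbol of $Q$ tends to $\det a''$ in $\M_0$. With coherent states for $\hbar$,
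\[
 \tau_\hbar(g''(A)Q)=\int\langle Q\psi_z,g''(A)\psi_z\rangle\dd z\to\int_{a>E}\det a''\dd z.
\]
To justify the limit, note that $g''$ is uniformly bounded, vanishes below $E_h$, and equals $1$ above $E_h+rh$. The integrand therefore converges off $\{a=E\}$ by Lem.~\ref{coh}(i), and it tends to zero a.e.\ on that set by \eqref{flat}. It is dominated by a constant times $\|Q\psi_z\|^2+\|A\psi_z\|^2$. This majorant and \eqref{comm} also bound the trace uniformly in $t$. Integrating over $\hbar$, we obtain
\begin{equation}
 \limsup_{h\to0}\left|h^{-2}\Big(\tau g(\Op_h(a_h))-\int g(a_h)\dd z\Big)+\frac1{24}\int_{a>E}\det a''\dd z\right|\le\eta(r).\label{step2}
\end{equation}
By \eqref{step1}, we may replace $g$ by $f$ in \eqref{step2}. The left side then no longer depends on $r$, so it is zero.

\emph{Step 3: from $a_h$ to $a$.} Taylor's formula reads
\[
 f(a_h)-f(a)=f'(a)(a_h-a)+(a_h-a)^2\int_0^1(1-t)f''(a+t(a_h-a))\dd t.
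\]
By \eqref{ah}, $(a_h-a)^2/h^2\to J^2$ in $L^1$. The inner integral is bounded and tends to $\frac12f_E''(a)$ off $\{a=E\}$, while $J=0$ a.e.\ on that set. Consequently,
\[
 \int[f(a_h)-f(a)]\dd z=-h\int f'(a)J\dd z+h^2\int\Big[f_E''(a)\frac{J^2}2-f_E'(a)\frac H4\Big]\dd z+o(h^2).
\]
The term of order $h$ vanishes by Stokes' theorem, because
\[
 f'(a)J\dd x\wedge\mathrm d\xi=\mathrm d\left(\frac{f(a)}{2a}(u\dd v-v\dd u)\right)
\]
and the form in parentheses is $C^1$ with compact support. Together with Step~2, this proves \eqref{goal}.
\end{proof}

\section{Proofs of Theorems~\ref{main}--\ref{RD}}\label{AppB}
From now on $\lambda_k$ again denotes the eigenvalues of $\boldsymbol P^*\boldsymbol P$.

\begin{proof}[Proof of Th.~\ref{main}]
For $\lambda>E$, the function $f(\lambda)=\varphi(\lambda/E)$ has
\[
 f'(\lambda)=\frac{\lambda-E}{2\lambda^2},\qquad f''(\lambda)=\frac{2E-\lambda}{2\lambda^3}.
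\]
Thus $\Gamma(f)=2\pi\kappa(E)$, and the variation of $f''$ is a constant times $E^{-2}$. By \eqref{flat}, $\kappa$ is continuous. Put $s=hS/\theta^2$. Then
\[
 hG_0(E)=\Phi_s(E)\triangleq\frac{Es}2+\frac1{2\pi}\int\varphi\Big(\frac aE\Big)\dd z,\qquad
 \Phi_s'(E)=\frac s2-\frac1{4\pi}\int\Big(\frac1E-\frac1a\Big)^+\dd z.
\]
Let $2E_*$ be the value of $E_0$ for $S=S_1\alpha\beta$, so that always $E_0\ge2E_*$. By Th.~\ref{szego},
\begin{equation}
 G(E)=G_0(E)+h\kappa(E)+o(h)\quad\text{uniformly in $S$ and }E\ge E_*.\label{GG}
\end{equation}
The difference $\Phi_s(E_*)-\Phi_s(2E_*)$ is positive for $s=S_1/\theta^2$ and larger for smaller $s$. Hence $G(E_*)>G(2E_*)$ for all small $h$, and convexity gives $\hat E\ge E_*$. Now Prop.~\ref{dual} and \eqref{GG} imply
\[
 h\kappa(\hat E)+o(h)\le C(S)-C_0(S)\le h\kappa(E_0)+o(h).
\]

It remains to show that $\kappa(\hat E)-\kappa(E_0)\to0$ uniformly. Both cut-off gains lie in $[E_*,\|\hat p\|_1^2]$. So any sequence with $h\to0$ has a subsequence along which $s\to\bar s$ and both gains converge. By \eqref{GG}, both limits minimize $\Phi_{\bar s}$ on $[E_*,\infty)$. If $\bar s>0$, the minimizer is unique. If $\bar s=0$, all minimizers lie in $[\max a,\infty)$, where $\kappa=0$. In either case the claim follows from the continuity of $\kappa$.
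\end{proof}

The next two proofs need a continuity estimate. The $\ell^2$ distance between the sequences of singular values of two operators is at most their Hilbert--Schmidt distance \cite{Simon}. If $F(0)=F'(0)=0$ and $F'$ has Lipschitz constant $M$, it follows that
\begin{equation}
 |\tau F(|B|)-\tau F(|B'|)|\le M(\|B\|_2+\|B'\|_2)\|B-B'\|_2.\label{lip}
\end{equation}
The same bound holds for the integrals of $F(|b|)$ and $F(|b'|)$.

\begin{proof}[Proof of Th.~\ref{sharp}]
Let $F(y)=\varphi(y^2)$ and, for real $b$,
\[
 \Delta_h(b)=\tau F(\Op_h(b))-\int F(b)\dd z.
\]
We shall perturb a plateau of the symbol so that parts of it rise while the operator, up to a small error, decreases. With $\gamma=\sqrt{\pi/h}$ put
\[
 q_h(z)=\sin^2\gamma x+\sin^2\gamma\xi-2\cos\gamma x\cos\gamma\xi.
\]
Then $q_h(0)=-2$. However, the product rule \eqref{twist} for exponentials gives $\Op_h(q_h)=U^*U\ge0$ with $U=\Op_h(\sin\gamma x+i\sin\gamma\xi)$.

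Let $\chi\in C_c^\infty(\R^2)$ be real and $B=\Op_h(\chi)$. Then
\begin{equation}
 \|B\Op_h(q_h)B-\Op_h(\chi^2q_h)\|_2=O(h).\label{loc}
\end{equation}
Indeed, each exponential $e^{i\zeta\cdot z}$ in $q_h$ has $|\zeta|\le2\gamma$, and
\[
 \chi\#e^{i\zeta\cdot z}\#\chi=\iint\hat\chi(\eta)\hat\chi(\eta')e^{i(\zeta+\eta+\eta')\cdot z}e^{-i\vartheta}\dd\eta\dd\eta',\quad
 \vartheta=\tfrac h2[(\eta-\eta')\wedge\zeta+\eta\wedge\eta'].
\]
The phase $\vartheta$ changes sign when $\eta$ and $\eta'$ are exchanged. We may therefore replace $e^{-i\vartheta}$ by $\cos\vartheta=1+O(h(1+|\eta|)^2(1+|\eta'|)^2)$, and Young's inequality gives \eqref{loc}.

Choose $0\le p_0\in C_c^\infty(\R^2)$, even in $\xi$, equal to $1$ on the unit disc, and with $\max p_0>1$. Choose nonzero real $\chi_1,\chi_2,\ldots\in C_c^\infty$, even in $\xi$, with disjoint supports in that disc. Put $h_0=1$. Given $p_{j-1}\ge0$, consider for small $h$
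\[
 p_j=p_{j-1}-\varepsilon\chi_j^2q_h\ge0,\qquad\varepsilon=h\ln(1/h).
\]
Constants in the following estimates may depend on $j$.

By the sharp G\aa rding inequality \cite{Zworski}, $\Op_h(p_{j-1})\ge-O(h)$. So, with $B=\Op_h(\chi_j)$ and $h$ small,
\[
 -1\le\Op_h(p_{j-1})-\varepsilon B\Op_h(q_h)B\le\Op_h(p_{j-1}).
\]
Since $F$ is nondecreasing on $[-1,\infty)$, the min-max principle together with \eqref{lip} and \eqref{loc} gives
\[
 \tau F(\Op_h(p_j))\le\tau F(\Op_h(p_{j-1}))+O(\varepsilon h).
\]
On the other hand, $p_{j-1}=1$ on the support of $\chi_j$, and $F(1+y)\sim y^2$ as $y\to0+$. The function $-\chi_j^2q_h$ exceeds a positive constant on a set whose area stays bounded below as $h\to0$. Hence $\int[F(p_j)-F(p_{j-1})]\dd z\ge c\varepsilon^2$ for some $c>0$. Since $\Delta_h(p_{j-1})=O(h^2)$ by Th.~\ref{szego}, we conclude that
\[
 \Delta_h(p_j)\le-c\varepsilon^2+O(\varepsilon h).
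\]
Moreover, $\|p_j-p_{j-1}\|_{\M_s}=O(\varepsilon h^{-s/2})\to0$ for each $s<2$. We can thus fix $h=h_j\le h_{j-1}/2$ so that
\[
 \Delta_{h_j}(p_j)\le-jh_j^2,\qquad\|p_j-p_{j-1}\|_{\M_{2-1/j}}\le2^{-j}h_{j-1}^2.
\]

The limit $p=\lim p_j$ is real, even in $\xi$, compactly supported, and lies in every $\M_s$ with $s<2$. As $\|p-p_j\|_2\le2\pi h_j^2$, \eqref{lip} gives $\Delta_{h_j}(p)/h_j^2\to-\infty$. Take $S_1=\frac{\theta^2}{2\pi}\int(1-p^{-2})^+\dd z>0$. Then $E_0=1$, and
\[
 C(S)-C_0(S)\le G(1)-G_0(1)=\frac{\Delta_h(p)}{2\pi h}.
\]
The theorem follows along $\alpha\beta=1/h_j$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{rough}]
Let $p$ first be a Schwartz function. Apply Lem.~\ref{deriv} to $b=\left(\begin{smallmatrix}0&p\\\bar p&0\end{smallmatrix}\right)$ and an even $F\in C^2$ that vanishes near $0$. The nonzero eigenvalues of $\Op_h(b)$ are $\pm\sqrt{\lambda_k}$, and the eigenvalues of $b$ are $\pm|p|$. Since $2t-1$ has mean zero, $|K_F|\le\frac14(\sup F''-\inf F'')$. Therefore
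\[
 \Big|\sum_kF(\sqrt{\lambda_k})-\frac1{2\pi h}\int F(|p|)\dd z\Big|\le\frac{\sup F''-\inf F''}{16\pi}\,\|p_x\|_2\|p_\xi\|_2.
\]
By mollification this extends to $F(y)=\varphi(y^2/E)$, and then by \eqref{lip} to all $p\in W^{1,2}$. For $y^2>E$ we have $F''(y)=3E/y^4-1/y^2$, so $-1/12\le EF''\le2$. Because $25/(192\pi)<1/24$,
\[
 |G(E)-G_0(E)|\le\frac ME\quad(E>0),\qquad M=\frac{\|p_x\|_2\|p_\xi\|_2}{24}.
\]
Hence $C\le G(E_0)\le C_0+M/E_0$, and $G(E)\ge C_0-2M/E_0$ for $E\ge E_0/2$. For $E=(1-t)E_0/2$ with $0<t<1$, convexity gives
\[
 G(E)\ge(1+t)G(E_0/2)-tG(E_0)\ge C_0-5M/E_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Th.~\ref{RD}]
Let $\varrho(y)=\frac12(1+\ln y-y)$ for $y\ge1$ and $\varrho(y)=0$ otherwise. For $\lambda>0$,
\[
 \min_{0<y\le\lambda}\Big\{\frac12\ln\frac\lambda y+\frac y{2E}\Big\}=\frac\lambda{2E}+\varrho\Big(\frac\lambda E\Big),
\]
and the minimum is attained at $y=\min\{E,\lambda\}$. We have $h\sum_k\lambda_k=\|p\|_2^2/(2\pi)$ exactly. Reverse waterfilling \cite{Cover} and the argument of Prop.~\ref{dual} therefore give
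\[
 hR(D)=\max_{E>0}\left\{\frac1{2E}\Big(\frac{\|p\|_2^2}{2\pi}-d\Big)+h\sum_k\varrho\Big(\frac{\lambda_k}E\Big)\right\}.
\]
The expression in braces is concave in $1/E$. Let $\Phi(E)$ be the same expression with the last term replaced by $\frac1{2\pi}\int\varrho(a/E)\dd z$. The derivative of $\Phi$ with respect to $1/E$ is $\frac1{4\pi}\int\min\{E,a\}\dd z-\frac d2$. So $E_1$ is its unique maximizer, and $\Phi(E_1)=\frac1{4\pi}\int\ln_+(a/E_1)\dd z$.

By Th.~\ref{szego}, the expression in braces equals
\[
 \Phi(E)+\frac{h^2}{2\pi}\Gamma(\varrho(\cdot/E))+o(h^2)
\]
uniformly for $E\ge E_1/2$. By concavity, its maximizer tends to $E_1$. The coefficient of $h^2$ is continuous in $E$ by \eqref{flat}, so
\[
 hR(D)=\Phi(E_1)+\frac{h^2}{2\pi}\Gamma(\varrho(\cdot/E_1))+o(h^2).
\]
For $\lambda>E_1$, the first two derivatives of $\varrho(\lambda/E_1)$ are $-(\lambda-E_1)/(2\lambda E_1)$ and $-1/(2\lambda^2)$. Inserting them into $\Gamma$ gives the stated formula.
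\end{proof}

\end{document}
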